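# The Dimension of the 2-Regular Induced Subgraph Polytope of Highly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which linear equations are satisfied by all 2-regular induced subgraphs of a graph $G=(V,E)$, and answer the question for highly connected graphs. There is an absolute constant $c$ such that, if $G$ is $c$-connected, the convex hull of the edge sets of these subgraphs has dimension $|E|$, unless $G$ is the join of a bipartite graph with a graph on one or two vertices. In that case the dimension is $|E|-1$. A similar result holds for vertex sets. The constant cannot be 4, and for planar graphs it can be taken to be 5.

We also consider the lattice generated by the induced cycles. If $G$ has no $K_{s,s}$ subgraph and its connectivity is large in terms of $s$, this lattice contains every integer vector with even degrees if and only if $G$ is not the join of two bipartite graphs.

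**keyword:** regular induced subgraphs; induced cycles; polyhedral combinatorics; cycle lattice; connectivity

## 1 Introduction

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices. We write $N(v)$ for the set of neighbors of $v$, $\delta(v)$ for the set of edges at $v$, and $G[S]$ for the subgraph induced by $S\subseteq V$. A cycle is *induced* if it has no chord, so triangles are included. The *join* of two nonempty disjoint graphs is obtained by adding all edges between them. A graph is *$D$-degenerate* if each nonempty subgraph has a vertex of degree at most $D$. Such a graph has an orientation with all out-degrees at most $D$.

Agra, Dahl, Haufmann and Pinheiro [2] study the problem of finding a largest $k$-regular induced subgraph ($k$-RIS). For $k=2$ they use the following model.

$$
\begin{array}{lll}
&\max \sum_{e\in E}y_e &\\
(i)& \sum_{f\in(\delta(u)\cup\delta(v))\setminus\{uv\}}y_f\le 2 &(uv\in E),\\
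(ii)& y_e\le\sum_{f\in\delta(v)\setminus\{e\}}y_f &(v\in V,\ e\in\delta(v)),\\
(iii)& \sum_{e\in\delta(v)}y_e\le 2 &(v\in V),\\
(iv)& y_e\in\{0,1\} &(e\in E).
\end{array}\tag{1}
$$

Let $P_E(G)$ and $P_V(G)$ be the convex hulls of the incidence vectors of the edge sets, and of the vertex sets, of the 2-regular induced subgraphs of $G$, including the empty one. In [2], valid inequalities are given for $P_E(G)$, and a complete description is obtained for a class of graphs whose cycles are edge-disjoint. That description contains many equations. In this paper we ask which equations remain when the graph is well connected.

Both polytopes contain the origin, and every 2-regular induced subgraph is a disjoint union of induced cycles. Their dimensions are therefore the real ranks of the incidence vectors of the induced cycles.

For the family of all cycles the corresponding questions are settled. Seymour [13] described the cone generated by the cycles. Averkov, Chavez, De Loera and Gillespie [4] determined the lattice they generate: in a 3-edge-connected graph it has full rank and consists of the integer vectors with an even sum on each $\delta(v)$. For perfect matchings, the rank and the lattice were found in [7] and [10].

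For induced cycles the known results are binary. Tutte [16] showed that the nonseparating induced cycles generate the binary cycle space of a 3-connected graph. Truemper [15] determined when the parities of the weights of the induced cycles can be prescribed, and thereby characterized the balanceable bipartite graphs. We know of no earlier general result on the real rank or on the lattice. The arguments for all cycles rely on Menger's theorem, which gives no control over chords. Indeed, it is NP-complete to decide whether two given vertices lie on an induced cycle [5].

Call a graph *exceptional* if it is the join of a bipartite graph with a graph on one or two vertices. Our contributions are the following.

(i) For an absolute constant $c$, we determine the dimensions of $P_E(G)$ and $P_V(G)$ for every $c$-connected graph (Theorem 5.1). In particular, the induced cycles of such a graph span $\mathbb R^E$ if and only if it is not exceptional.

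(ii) When they do, the index of the lattice they generate has no prime factors other than 2 and 3. For graphs with no $K_{s,s}$ subgraph and connectivity large in terms of $s$, we determine exactly when induced cycles generate the same lattice as all cycles (Theorem 5.3).

(iii) We show that $c=4$ fails, even for planar graphs, and that $c=5$ works for planar graphs (Proposition 6.1).

The constant given by our proof is very large, and we do not determine its least value.

Section 2 introduces the weightings that correspond to valid equations. In Section 3 we bound the density of their supports, and in Section 4 we show that a sparse support forces a highly connected graph to be a join. The results on polytopes and lattices follow in Section 5. Section 6 discusses how much connectivity is needed.

## 2 Null weightings

Let $\Gamma$ be an abelian group and $w:E\to\Gamma$. The weight of a subgraph is the sum of the weights of its edges. We call $w$ *null* if every induced cycle has weight zero. Thus the real null weightings are exactly the coefficient vectors of the equations valid for $P_E(G)$.

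An edge $e$ is *active* if $2w(e)\ne0$, and *passive* otherwise. Let $H$ and $G_0$ be the spanning subgraphs formed by the active and the passive edges, respectively. We speak of active and passive neighbors accordingly, and call the components of $G_0$ *passive components*. If $\Gamma$ has no element of order two, then passive simply means of weight zero.

**Example:** Let $G$ be the join of bipartite graphs $B$ and $B'$, and let $\sigma:V\to\{1,-1\}$ be a proper coloring on each of them. Define
$$w_\sigma(xh)=\sigma(x)\sigma(h)\qquad(x\in V(B),\ h\in V(B')),$$
and let $w_\sigma$ be zero on all other edges. An induced cycle meeting both $B$ and $B'$ is either a triangle, which has weight zero, or a 4-cycle $xhx'h'$, which has weight $(\sigma(x)+\sigma(x'))(\sigma(h)+\sigma(h'))$. Hence $w_\sigma$ is null modulo 4. If $B'$ has at most two vertices and $\sigma$ is injective on $B'$, then $w_\sigma$ is null over the integers. □

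Combining the four triangles of a clique $\{a,b,a',b'\}$, we see that every null weighting satisfies
$$2w(ab)=2w(a'b').\tag{2}$$

**Lemma 2.1** *Let $w$ be null.*

*(i) A cycle with no active chord has weight zero. In particular, $w$ restricts to a null weighting of $H$.*

*(ii) The ends of an active edge lie in different passive components.*

**Proof.** (i) A chord $f$ splits a cycle $C$ into shorter cycles $C_1,C_2$ with $w(C)=w(C_1)+w(C_2)-2w(f)$. Their chords are chords of $C$, so induction applies.

(ii) Otherwise some cycle has exactly one active edge $e$. Take a shortest such cycle $C$. A chord, whether active or passive, would give a shorter one. So $C$ is induced, and $0=2w(C)=2w(e)$, a contradiction. □

The next lemma uses a standard argument for weightings that vanish on all cycles; compare [4] and [14, Lemma 2.3].

**Lemma 2.2** *Let $F$ be a $\Gamma$-weighted loopless multigraph with $r\ge1$ passive components, in which every cycle has weight zero. Then $F$ has at most $2(r-1)$ active edges.*

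*In particular, this bound holds if $w$ is null on $G$ and $F$ is a nonempty subgraph of $G$ such that every active edge of $G[V(F)]$ belongs to $F$ and has an end of degree two in $F$.*

**Proof.** No cycle has exactly one active edge. So contracting the passive components gives a loopless multigraph on $r$ vertices. Suppose it has more than $2(r-1)$ edges, and take a minimal nonempty vertex set $S$ inducing more than $2(|S|-1)$ edges. By minimality, $S$ induces a 3-edge-connected multigraph, which therefore has two cycles with exactly one common edge $e$.

These cycles lift to cycles $C_1,C_2$ of $F$ whose only common active edge is $e$. The symmetric difference $C_1\triangle C_2$ is an edge-disjoint union of cycles. Hence
$$0=w(C_1)+w(C_2)=w(C_1\triangle C_2)+2w(C_1\cap C_2)=2w(e),$$
a contradiction.

In the second statement, no cycle of $F$ has an active chord in $G$, so Lemma 2.1(i) applies. □

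**Lemma 2.3** *Let $w$ be null, let $h\in V$, and let $Q$ be a vertex set that is connected in $G_0$ and contains no active neighbor of $h$. Then at most two active neighbors of $h$ have a passive neighbor in $Q$.*

**Proof.** Suppose $x_1,x_2,x_3$ are three such vertices. Together with $Q$ they lie in one passive component, which does not contain $h$. Let $F$ consist of a spanning tree of $G_0[Q]$, one passive edge from each $x_i$ to $Q$, and the three edges $hx_i$. By Lemma 2.1(ii), these three are the only active edges of $G[V(F)]$. This contradicts Lemma 2.2 with $r=2$. □

## 3 Sparsity of the active edges

In this section no connectivity is assumed. Ajtai, Erdős, Komlós and Szemerédi [3] proved that, for fixed $r$, a $K_r$-free graph with $\nu$ vertices and large average degree $t$ has a stable set of size $\Omega(\nu\log\log t/t)$. Together with Turán's bound $\nu/(t+1)$, this gives the following statement.

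(S) *Fix $r$ and $\varepsilon>0$. For all sufficiently large $t$, every $K_r$-free graph with $\nu$ vertices and average degree at most $t$ has a stable set of size at least $\nu/(\varepsilon t)$.*

We combine (S) with random sampling, in the spirit of Kwan, Letzter, Sudakov and Tran [9].

**Lemma 3.1** *For every $r\ge3$ there is an integer $D_r$ with the following property. If $\Gamma$ has no element of order two, $w$ is null, and $H$ is $K_r$-free, then $H$ is $D_r$-degenerate.*

**Proof.** Let $d$ be the least integer such that $H$ is $d$-degenerate, and suppose that $d$ is large in terms of $r$. Take an induced subgraph $H'$ of $H$ with minimum degree $d$ and, say, $\nu$ vertices. Orient it with out-degrees at most $d$. All neighborhoods in this proof are taken in $H'$. At least $\nu/2$ vertices have degree at most $4d$, and we call them *low*.

Partition $\Gamma\setminus\{0\}$ into two classes so that $a$ and $-a$ are always in different classes. A low vertex $x$ has $s\ge d/2$ neighbors joined to it by edges with weights in one class. By Turán's theorem, at least
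$$\frac{s^2}{2(r-1)}-\frac s2\ge\frac{d^2}{16r}$$
pairs $\{y,y'\}$ of these neighbors are nonadjacent. Call these the *good pairs* of $x$. They satisfy $w(xy)+w(xy')\ne0$.

Form a set $R$ by choosing each vertex of $H'$ independently with probability $p=1/(12d)$. Let $Y$ consist of the vertices of $R$ with no out-neighbor in $R$. Then $Y$ is stable in $H'$. Let $U$ be the set of low vertices $x$ for which $N(x)\cap R$ is a good pair of $x$ contained in $Y$. Note that $U\cap Y=\emptyset$.

For a given good pair, this event occurs if the pair is chosen and at most $6d$ other specified vertices are not. Its probability is at least $p^2(1-6dp)=p^2/2$, and different pairs give disjoint events. With $\varepsilon=1/(10^4r)$ we obtain
$$\mathbb E|U|\ge\frac\nu2\cdot\frac{d^2}{16r}\cdot\frac{p^2}2>\varepsilon\nu,\qquad \mathbb E|Y|\le\frac{\nu}{12d}.$$
Fix an outcome with $|U|>6\varepsilon d|Y|$. The graph $H'[U]$ has average degree at most $2d$. By (S), it has a stable set $U'$ with $|U'|\ge|U|/(2\varepsilon d)>3|Y|$.

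In $H'[Y\cup U']$ every edge has an end in $U'$, and these ends have degree two. Thus every cycle of this graph is induced in $H$ and has weight zero. Replace each vertex of $U'$ by an edge joining its two neighbors, weighted by the sum of the two old weights. We get a multigraph on $Y$ with more than $3|Y|$ edges, all active, in which every cycle has weight zero. This contradicts Lemma 2.2. □

For $\Gamma=\mathbb Z_4$ we use two known results. A bipartite graph is *balanceable* if its edges can be given weights $\pm1$ so that every induced cycle has weight divisible by 4.

- Every balanceable bipartite graph with no 4-cycle and at least two vertices has a vertex of degree at most two (Aboulker, Radovanović, Trotignon, Trunck and Vušković [1, Theorem 4.2]).
- For every $t$ there is $f(t)$ such that every bipartite graph of average degree at least $f(t)$ has a $K_{t,t}$ subgraph, or an induced subgraph with girth at least 6 and average degree at least $t$ (McCarty [11]).

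**Lemma 3.2** *Let $w$ be null.*

*(i) If $\Gamma$ has no element of order two or three, then $H$ is $D_5$-degenerate.*

*(ii) If $\Gamma=\mathbb Z_4$ and $G$ has no $K_{s,s}$ subgraph, then $H$ is $D$-degenerate for some $D$ depending only on $s$.*

**Proof.** (i) By (2), disjoint edges of a $K_5$ have equal weights. Hence all its edges have the same weight $a$. A triangle gives $3a=0$, so $a=0$. Thus $H$ is $K_5$-free, and Lemma 3.1 applies.

(ii) The active edges have weights $\pm1$, and $w$ is null on $H$. So $H$ has no induced odd cycle, and it is bipartite and balanceable. Let $t=\max\{s,4\}$. If an induced subgraph of $H$ had average degree at least $f(t)$, then $H$ would have an induced subgraph with girth at least 6 and minimum degree at least three. That subgraph is balanceable, contrary to [1]. □

## 4 Null weightings of highly connected graphs

This section proves our main structural result.

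**Theorem 4.1** *Let $D$ be a positive integer, let $\kappa=2\cdot10^9D^5$, and let $G$ be $2\kappa$-connected. Let $w:E\to\Gamma$ be null. Suppose that $H$ has an edge and is $D$-degenerate. Then $G$ is the join of two bipartite graphs $B$ and $B'$, where $B$ is 3-connected.*

*If $\Gamma$ has no element of order two, they can be chosen so that $B'$ has at most two vertices and $w=a\,w_\sigma$, where $a\in\Gamma$ and $\sigma$ is injective on $B'$.*

We first treat the case in which one passive component contains almost all vertices. We then show that no other case occurs.

### 4.1 A large passive component

**Lemma 4.2** *The conclusion of Theorem 4.1 holds if some passive component, with vertex set $Z$, satisfies $|V\setminus Z|<\kappa$.*

**Proof.** Let $B=G[Z]$ and $B'=G-Z$. Then $B$ is 3-connected. By Lemma 2.1(ii), all edges of $B$ are passive, so $B'$ is nonempty. All edges between $B$ and $B'$ are active.

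Each vertex $h$ of $B'$ has at least three neighbors in $B$. If it had a non-neighbor in $B$, then a component of $B-N(h)$ would have at least three neighbors in $N(h)\cap Z$, by 3-connectivity. This contradicts Lemma 2.3. Hence $G$ is the join of $B$ and $B'$, and by (2) all edges of $B'$ are passive.

Fix $h$ in $B'$. For an edge $xy$ of $B$, the triangle $hxy$ gives $2w(hx)=-2w(hy)$. For an induced cycle $C$ of $B$, adding these triangles over the edges of $C$ gives
$$\sum_{x\in V(C)}2w(hx)=0.$$
If $C$ were odd, we could cancel consecutive vertices in pairs and obtain $2w(hx)=0$ for the remaining vertex, which is false. So $B$ is bipartite. The same argument, with the two sides exchanged, shows that $B'$ is bipartite.

Now suppose that $\Gamma$ has no element of order two. Then $w$ vanishes on $B$ and on $B'$. Let $\sigma$ be a proper $\pm1$ coloring of $B$. The triangles show that $w(hx)=\sigma(x)a_h$ for some $a_h\neq0$.

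Let $h,h'$ be distinct vertices of $B'$. If they are adjacent, a triangle $hh'x$ gives $a_h+a_{h'}=0$. If not, a 4-cycle $hxh'x'$ with $\sigma(x)=\sigma(x')$ gives the same equation. Three vertices of $B'$ would thus force $2a_h=0$. Hence $B'$ has at most two vertices, and $w$ has the stated form. □

For the rest of the section we assume that every passive component misses at least $\kappa$ vertices, and we derive a contradiction. By the connectivity of $G$, the assumption has the following consequence.

(N) *Every nonempty vertex set that is connected in $G_0$ has at least $\kappa$ neighbors in $G$ outside itself.*

### 4.2 Apexes and ordinary edges

We use the classical decomposition into triconnected components; see [8, Sections 1 and 3.3]. It gives a tree decomposition of $G_0$ with two properties:

- adjacent bags share at most two vertices;
- no two vertices of a bag of size at least four can be separated in $G_0$ by deleting at most two other vertices.

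By contracting tree edges, we may assume that no bag is contained in an adjacent bag.

A bag is *large* if it has at least $100D$ vertices. An *apex* of a large bag $X$ is a vertex with at least three active neighbors in $X$.

An apex $h$ of $X$ is an active neighbor of every vertex of $X$. To see this, suppose $u\in X$ is not an active neighbor of $h$. Delete the active neighbors of $h$ from $G_0$, and let $Q$ be the component containing $u$. By Lemma 2.3, $Q$ has at most two neighbors in $G_0$. They separate $u$ from a third active neighbor of $h$ in $X$, which is impossible.

Since $K_{D+1,D+1}$ is not $D$-degenerate, it follows that each large bag has at most $D$ apexes.

Call an active edge *ordinary* unless it joins a vertex of a large bag to an apex of that bag. Let $m$ be the number of ordinary edges. Let $J$ be the set of vertices that are apexes or belong to more than one bag.

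**Lemma 4.3** *We have $m\ge1$ and $|J|\le288D^2m/\kappa$.*

**Proof.** Call a nonempty set $I\subseteq V$ *enclosed* if it contains no apex, meets at most three bags, and has at most $98D$ passive neighbors outside $I$.

Apply (N) to a component of $G_0[I]$. At most $98D$ of its neighbors are passive neighbors, and at most $3D$ are apexes of bags meeting $I$. Each of the others is joined to $I$ by an ordinary edge. Thus an enclosed set is incident with at least $\kappa/2$ ordinary edges, and $g$ disjoint enclosed sets give $m\ge g\kappa/4$.

Let $\beta$ be the number of bags and $\ell$ the number of large bags. There are at most $D\ell$ apexes.

*Case 1: $\beta\ge12D\ell$.* Root the tree, and let $\lambda$ be the number of childless nodes. Fewer than $\lambda$ nodes have two or more children. The nodes with exactly one child form fewer than $2\lambda$ maximal paths. Split these paths into $\mu$ chains of three consecutive nodes, leaving at most two nodes of each path. Then $\beta\le6\lambda+3\mu$.

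A *group* is a childless node or one of these chains, so there are at least $\beta/6$ groups. The *interior* of a group is the set of vertices that occur only in its bags. Interiors are pairwise disjoint, and each has at most four passive neighbors outside itself.

Interiors are also nonempty. Indeed, every bag is the highest bag of some vertex. This settles the childless nodes. For a chain it gives three distinct vertices, at most two of which occur in the bag just below the chain.

At most $D\ell\le\beta/12$ interiors contain an apex. The others are enclosed, so $m\ge\beta\kappa/48$.

*Case 2: $\beta<12D\ell$.* Summing over all bags gives
$$\sum_X|X\cap J|\le4\beta+D\ell\le49D\ell.$$
Hence at least $\ell/2$ large bags $X$ satisfy $|X\cap J|\le98D$. For these bags the sets $X\setminus J$ are disjoint and enclosed. So $m\ge\ell\kappa/8\ge\beta\kappa/(96D)$.

In both cases $1\le\beta\le96Dm/\kappa$. Finally, $|J|\le2\beta+D\ell\le3D\beta$. □

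### 4.3 A random subgraph

We now construct a subgraph that violates Lemma 2.2. Let $T$ consist of $J$ and the ends of all ordinary edges. Let $J^+\subseteq T$ consist of $J$ and the vertices incident with at least $\kappa/4$ ordinary edges. By Lemma 4.3,
$$|T|\le3m,\qquad |J^+|\le300D^2m/\kappa.\tag{3}$$

A vertex $x\notin J$ lies in a unique bag $X(x)$, which contains all its passive neighbors. Every active edge at $x$ is ordinary or leads to an apex of $X(x)$.

In particular, a vertex outside $T$ has at most $D$ active neighbors, all in $T$. Orient these edges towards $T$, and orient $H[T]$ with out-degrees at most $D$. We obtain an orientation of $H$ in which all out-degrees are at most $D$ and all heads lie in $T$. Out-neighbors will refer to this orientation.

Let $x\notin J^+$. It has fewer than $\kappa/4+D$ active neighbors, and hence more than $\kappa$ passive neighbors. So $X(x)$ is large. Let $Q_x$ be the vertex set of the component of $G_0-(T\setminus\{x\})$ containing $x$. Let $S_x$ be the set of passive neighbors of $Q_x$ outside $Q_x$.

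Since $Q_x$ avoids $J$, we have $Q_x\subseteq X(x)$ and $S_x\subseteq T\cap X(x)$. An active neighbor of $Q_x$ is an apex of $X(x)$ or is joined to $x$ by an ordinary edge. Therefore (N) gives
$$|S_x|\ge3\kappa/4-D.\tag{4}$$

Call an ordinary edge, oriented from $u$ to $v$, *eligible* if $u\notin J^+$. By (3), at least $m-D|J^+|\ge m/2$ edges are eligible. For such an edge, $v$ is not an apex of $X(u)$, so it has at most two neighbors in $X(u)$. For each eligible edge $uv$, fix a passive neighbor $u'$ of $u$ that is not adjacent to $v$.

Form $R\subseteq T$ by choosing each vertex independently with probability $p=1/(52D)$. Let
$$Y=\{x\in R\cup(V\setminus T):\ x\text{ has no out-neighbor in }R\}.$$
All heads lie in $T$, so $G[Y]$ has no active edge. A component of $G[Y]$ is *heavy* if it contains a vertex of $J^+$ or at least $p\kappa/8$ vertices of $T$. By (3), the number of heavy components is always at most
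$$|J^+|+\frac{8|T|}{p\kappa}\le\frac{1548D^2m}{\kappa}.\tag{5}$$

An eligible edge $uv$ is *successful* if $u\in R$, the vertex $v$ is the only out-neighbor of $u$ in $R$, and both $u'$ and $v$ lie in heavy components.

**Lemma 4.4** *Each eligible edge is successful with probability at least $p^3/2$.*

**Proof.** Let $K=\{u,u',v\}\cap T$, and note that $u,v\in K$. Let $x$ range over $\{u',v\}\setminus J^+$.

No vertex of $K$ is an apex of $X(x)$. If $x=u'$, then $X(x)=X(u)$. This bag contains $u$ and $u'$, and $v$ is not one of its apexes. If $x=v$, then every apex of $X(x)$ is adjacent to $v$, which excludes $v$ and $u'$. Also $u$ is excluded, since $u\notin J$.

Thus each vertex of $K$ has at most two active neighbors in $X(x)$. By (4), we may fix $S'_x\subseteq S_x\setminus K$ of size $\kappa/2$ containing no active neighbor of a vertex of $K$.

Condition on $K\subseteq R$, an event of probability at least $p^3$. Consider the following events.

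(a) Some vertex of $R\setminus K$ is an out-neighbor of $u$, $u'$ or $v$, or is an apex of one of the bags $X(x)$. This has probability at most $5Dp$.

(b) Fewer than $p\kappa/4$ vertices of $S'_x$ lie in $R$. For each $x$, Chebyshev's inequality bounds the probability by $8/(p\kappa)$.

(c) More than $p\kappa/8$ vertices of $S'_x\cap R$ have an out-neighbor in $R$. No vertex of $S'_x$ has an out-neighbor in $K$, so the expected number of such vertices is at most $\kappa Dp^2/2$. For each $x$, Markov's inequality bounds the probability by $4Dp$.

The probabilities add up to at most $13Dp+16/(p\kappa)\le1/2$.

Suppose that none of these events occurs. The only active edge within $\{u,u',v\}$ is $uv$. So $v$ is the only out-neighbor of $u$ in $R$, and $u',v\in Y$. If $u'$ or $v$ belongs to $J^+$, its component is heavy.

For $x\in\{u',v\}\setminus J^+$, the vertices of $Q_x\setminus\{x\}$ lie outside $T$, and their out-neighbors are apexes of $X(x)$. None of these apexes lies in $R$. Hence $Q_x\subseteq Y$. Moreover, at least $p\kappa/8$ vertices of $S'_x$ lie in $Y$, and each has a neighbor in $Q_x$. So the component of $x$ is heavy as well. □

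**Proof of Theorem 4.1.** By Lemma 4.2, it remains to obtain a contradiction from (N). By Lemma 4.4, some outcome has at least $p^3m/4$ successful edges. Their tails are distinct and form a set $U\subseteq R\setminus Y$.

Let $F$ consist of the heavy components, together with the edges $uu'$ and $uv$ for every successful edge $uv$. Each vertex of $U$ has degree two in $F$. The number of passive components of $F$ equals the number of heavy components.

Consider an active edge of $G$ with both ends in $Y\cup U$. Its head lies in $T$, and hence in $R$. Its tail is therefore not in $Y$, so it lies in $U$. A vertex of $U$ has only one out-neighbor in $R$, so the edge is successful.

Thus the second part of Lemma 2.2 applies to $F$. Together with (5), it gives
$$\frac{p^3m}{4}\le\frac{3096D^2m}{\kappa}.$$
Since $m\ge1$, we obtain $\kappa\le12384\cdot52^3D^5<2\cdot10^9D^5$, a contradiction. □

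## 5 The polytopes and the lattice

Let $c=4\cdot10^9(D_5)^5$, where $D_5\ge1$ is the absolute constant from Lemma 3.1.

### 5.1 Dimension and facets

**Theorem 5.1** *Let $G$ be a $c$-connected graph.*

*(i) If $G$ is exceptional, then $\dim P_E(G)=|E|-1$. Otherwise $\dim P_E(G)=|E|$.*

*(ii) If $G$ is bipartite, or is the join of a bipartite graph with a single vertex, then $\dim P_V(G)=|V|-1$. Otherwise $\dim P_V(G)=|V|$.*

**Proof.** (i) The codimension of $P_E(G)$ is the dimension of the space of real null weightings. By Lemma 3.2(i) and Theorem 4.1, a nonzero real null weighting exists only if $G$ is exceptional, and it is then a multiple of one of finitely many vectors $w_\sigma$. A real vector space covered by finitely many lines has dimension at most one. For exceptional graphs, the example in Section 2 gives a nonzero null weighting.

(ii) The codimension of $P_V(G)$ is the dimension of the space of vectors $z\in\mathbb R^V$ that sum to zero on each induced cycle. For such a vector, $w(uv)=z_u+z_v$ is null.

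If $G$ is bipartite, it is not exceptional, since a $c$-connected exceptional graph contains a triangle. So $w=0$, and $z$ is a multiple of a proper $\pm1$ coloring. Every such multiple sums to zero on each cycle.

If $G$ is not bipartite, the map $z\mapsto w$ is injective, so the codimension is at most one by (i). Suppose $z\neq0$. Then $w=aw_\sigma$ with $a\ne0$, as in Theorem 4.1. As $w$ vanishes on the connected graph $B$, we have $z=b\sigma$ on $B$ for some $b$. For each vertex $h$ of $B'$,
$$z_h+b\sigma(x)=a\sigma(h)\sigma(x)\qquad(x\in V(B)).$$
Both signs of $\sigma(x)$ occur, so $a\sigma(h)=b$. Since $\sigma$ is injective on $B'$, this graph has a single vertex.

Conversely, let $G$ be the join of a bipartite graph $B$ with a vertex $h$. A proper $\pm1$ coloring of $B$, extended by $z_h=0$, sums to zero on every induced cycle. □

As in [2], call two edges *incompatible* if no induced cycle contains both. For edges with a common end, this notion decides which of the inequalities (1.ii) define facets.

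**Corollary 5.2** *Let $G$ be $(c+1)$-connected with maximum degree at most $n-4$, and let $e=uv\in E$. Then $y_e\ge0$ defines a facet of $P_E(G)$. The inequality $y_e\le\sum_{f\in\delta(v)\setminus\{e\}}y_f$ defines a facet if and only if no edge at $v$ is incompatible with $e$.*

**Proof.** By the degree bound, none of $G$, $G-u$ and $G-v$ is exceptional. So Theorem 5.1 shows that the induced cycles of each span its edge space. The induced cycles of $G-u$ and $G-v$ together span the hyperplane $y_e=0$, which proves the first assertion.

The second inequality is tight exactly for the solutions that avoid $v$ or contain $e$. Their span is generated by the unit vectors of $E\setminus\delta(v)$ and the incidence vectors of the pairs $\{e,f\}$, where $f\in\delta(v)\setminus\{e\}$ is compatible with $e$. This span has dimension $|E|-1$ exactly when all such $f$ are compatible with $e$. □

### 5.2 The lattice of induced cycles

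Let $\Lambda(G)\subseteq\mathbb Z^E$ be the lattice generated by the induced cycles. It is contained in
$$\Lambda_{\rm even}(G)=\Big\{y\in\mathbb Z^E:\ \sum_{e\in\delta(v)}y_e\text{ is even for all }v\in V\Big\}.$$
For 3-edge-connected graphs, $\Lambda_{\rm even}(G)$ is the lattice generated by all cycles [4].

**Theorem 5.3** *(i) If $G$ is $c$-connected and not exceptional, then $\Lambda(G)$ has finite index in $\mathbb Z^E$, and this index has no prime factor other than 2 and 3.*

*(ii) For every $s\ge2$ there is a constant $c_s$ with the following property. If $G$ is $c_s$-connected and has no $K_{s,s}$ subgraph, then $\Lambda(G)=\Lambda_{\rm even}(G)$ if and only if $G$ is not the join of two bipartite graphs.*

**Proof.** Null weightings with values in $\Gamma$ are the same as homomorphisms from $M=\mathbb Z^E/\Lambda(G)$ to $\Gamma$.

(i) If the statement fails, then $M$ maps onto $\mathbb Z_q$ for some prime $q\ge5$. This gives a null weighting with an active edge. By Lemma 3.2(i) and Theorem 4.1, $G$ is exceptional, a contradiction.

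(ii) Let $D$ be the larger of $D_{2s}$ and the constant of Lemma 3.2(ii), and put $c_s=4\cdot10^9D^5$.

Suppose that $2M\ne0$. Then $M$ maps onto $\mathbb Z_4$, or onto $\mathbb Z_q$ for an odd prime $q$. The resulting null weighting has an active edge. Since $G$ is $K_{2s}$-free, Lemmas 3.1 and 3.2(ii) show that $H$ is $D$-degenerate. By Theorem 4.1, $G$ is the join of two bipartite graphs.

Hence, if $G$ is not such a join, then $2\mathbb Z^E\subseteq\Lambda(G)$. Splitting cycles along chords shows that the induced cycles generate all even subgraphs modulo 2. So $\Lambda(G)=\Lambda_{\rm even}(G)$.

Conversely, if $G$ is such a join, then $w_\sigma$ is null modulo 4 and is odd on some edge $e$. Twice the unit vector of $e$ then lies in $\Lambda_{\rm even}(G)\setminus\Lambda(G)$. □

**Example:** For $t\ge5$, neither $K_t$ nor $K_{t,t}$ minus an edge is the join of two bipartite graphs. The coordinate sum of a vector in $\Lambda(G)$ is divisible by 3 in the first graph, and by 4 in the second. Thus the prime 3 is needed in (i). The condition on $K_{s,s}$ in (ii) cannot be dropped, even for bipartite graphs. □

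## 6 The required connectivity

For planar graphs the threshold can be found exactly.

**Proposition 6.1** *(i) If $G$ is planar and 5-connected, then $P_E(G)$ and $P_V(G)$ are full-dimensional.*

*(ii) There are arbitrarily large 4-connected planar graphs $G$ that are not exceptional and satisfy $\dim P_E(G)\le|E|-n/3-1$.*

**Proof.** (i) In a 3-connected plane graph the faces are bounded by induced cycles, and each edge lies on two faces [6]. So a real null weighting has total weight zero on such a graph. For an edge $uv$ of $G$, apply this to the four 3-connected graphs in the identity
$$w(uv)=w(G)-w(G-u)-w(G-v)+w(G-u-v).$$
It follows that every real null weighting is zero. A planar graph of minimum degree five is not bipartite, so the map $z\mapsto w$ from the proof of Theorem 5.1 is injective. This gives the statement for $P_V(G)$.

(ii) Let $G$ be the line graph of the prism $\Pi=C_t\times K_2$, where $t\ge4$. It is planar and 4-regular, with $n=3t$, and so it is not exceptional. It is 4-connected, because every edge cut of $\Pi$ with at most three edges isolates a vertex.

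Given a real circulation on $\Pi$, let $\varphi(v,e)$ be the signed flow leaving $v$ along $e$. If $e,e',e''$ are the edges of $\Pi$ at $v$, put
$$w(ee')=\varphi(v,e)+\varphi(v,e')=-\varphi(v,e'').$$
An induced cycle of $G$ comes from the three edges at a vertex of $\Pi$, or from a cycle of $\Pi$. In the first case its weight is zero by flow conservation. In the second, the two contributions of each edge of $\Pi$ cancel. Thus $w$ is null. The map $\varphi\mapsto w$ is injective, and the circulations form a space of dimension $t+1$. □

**Remark.** Theorem 5.1 has no analogue for $k\ge3$. Pyber, Rödl and Szemerédi [12] constructed bipartite graphs of arbitrarily large average degree with no 3-regular subgraph. By König's theorem they have no $k$-regular subgraph for any $k\ge3$. By Mader's theorem they contain subgraphs of arbitrarily high connectivity (see [6] for both theorems). For these subgraphs the $k$-RIS polytope is a single point.

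**Remark.** Proposition 6.1 shows that the least constant for which Theorem 5.1 holds is at least 5. We leave open whether it equals 5.
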